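# Minimax estimation of the spectrum in the Functional Autoregressive Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of the autocorrelation operator $\rho$ describe the persistence and the cycles of a functional autoregressive process. We determine how accurately they can be estimated from $n$ curves when $\rho$ is only left-regular, meaning that $C_\varepsilon^{-s}\rho$ is bounded, where $C_\varepsilon$ is the innovation covariance. For $0<s<1/2$, the minimax mean square error for a simple eigenvalue of modulus at least $r$ is of exact order
$$\frac{(\log n)^{2\kappa}}{n},\qquad \kappa=\frac{\log r}{\log(1-2s)},$$
although $\rho$ itself cannot be estimated uniformly in norm. An average of ridge estimators attains this rate without tuning. The exponent $s=1/2$, assumed by Mas and Roche in their study of prediction, is therefore the threshold for the parametric rate. At this threshold, the simple nonzero real eigenvalues are estimated efficiently by the ordinary ridge estimator with penalty $1/n$, with no further smoothness condition on the operator or on the data.

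## 1 Introduction

The functional autoregressive (FAR) process
$$X_t=\rho X_{t-1}+\varepsilon_t,\qquad t\in\mathbb Z, \tag{1}$$
is the basic model for a time series of curves. Its classical theory is collected in Bosq [3]. Most statistical work concerns the estimation of the operator $\rho$ or the prediction of the next curve. Both are ill-posed problems. Rates for Tikhonov estimators of $\rho$ under source conditions are given in [4] and [17].

Mas and Roche [11] recently studied the minimax prediction risk of a ridge estimator. They distinguish two kinds of regularity. *Right-regularity* says that $\rho$ reacts little to the high frequencies of its input, and it determines their rate. *Left-regularity*, the boundedness of $C_\varepsilon^{-1/2}\rho$, says that the output of $\rho$ is smooth compared with the noise. It provides the equivalence of Gaussian measures in their lower bound, but affects only the constants in their results.

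This suggests a question. What can be learned from left-regularity alone, and does the exponent $1/2$ have a statistical meaning? We show that the eigenvalues of $\rho$ can be learned, and that $1/2$ is the smallest exponent for which they can be learned at rate $n^{-1/2}$.

Perturbation theory converts the bounds of [4, 17] into eigenvalue bounds, with the same nonparametric rates and source conditions. Closer results exist for Markov transition operators. Kostic, Lounici, Novelli and Pontil [10] bound the eigenvalue errors of kernel estimators for reversible dynamics in terms of an operator-norm error. Christensen [5], building on work including [6], obtains root-$n$ efficient sieve estimators of a Perron–Frobenius eigenvalue under conditions on the sieve approximation. Parametric estimation of an eigenvalue is thus a known phenomenon. To our knowledge, the following two results are new.

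* Below the threshold, we find the exact minimax rate for general non-self-adjoint $\rho$. Its logarithmic exponent depends on the eigenvalue being estimated, and not on the decay of the covariance spectrum.
* At the threshold, we prove efficiency of plain ridge for every trace-class covariance. The effective dimension may then be almost $n$, far beyond the range $o(\sqrt n)$ covered by a second-order perturbation bound.

Section 2 fixes the notation. Section 3 presents the estimators and the assumptions. Section 4 states the lower bound, then the upper bound, then the results at the threshold. Section 5 lists open questions. Proofs are in Section 6 and the Appendix.

## 2 Functional framework

### 2.1 Hilbert spaces and operators

Let $\mathbf H$ be a real, separable, infinite-dimensional Hilbert space. Spectral statements refer to its complexification, to which $\langle\cdot,\cdot\rangle$ is extended *bilinearly*. We set $(x\otimes y)g=\langle y,g\rangle x$. The symbol $\|\cdot\|$ denotes the vector or operator norm, and $\|\cdot\|_2$ the Hilbert–Schmidt norm.

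Fix an open disc $\mathbb D\subset\mathbb C$ whose closure does not contain $0$. If $T$ is compact and has no eigenvalue on $\partial\mathbb D$, its Riesz projection is
$$\frac1{2\pi i}\oint_{\partial\mathbb D}(z-T)^{-1}dz .$$
The rank of this projection is the number of eigenvalues in $\mathbb D$, counted with algebraic multiplicity.

### 2.2 Functional data

For a random scalar, vector or operator $Y$, write $[Y]_p=(\mathbb E\|Y\|^p)^{1/p}$. A centered, square-integrable random function $Y$ with covariance $C_Y$ is *$L$-sub-Gaussian* if
$$\mathbb E\exp\langle Y,x\rangle\le\exp\big(L\langle C_Yx,x\rangle/2\big),\qquad x\in\mathbf H .$$
This property is preserved by bounded linear maps and by independent sums. It does not require independent Karhunen–Loève scores.

## 3 Model

We observe $X_0,\dots,X_n$ from the stationary solution $X_t=\sum_{k\ge0}\rho^k\varepsilon_{t-k}$ of (1). The innovations are i.i.d., centered and square-integrable, with injective covariance $C_\varepsilon$. The covariance $C$ of $X_0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and satisfies
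$$C=\rho C\rho^*+C_\varepsilon. \tag{2}$$

### 3.1 Estimation procedure

The penalty is $\alpha=1/n$ throughout. For a set $\mathcal T\subset\{0,\dots,n-1\}$ of cardinality $N$, put
$$C_{\mathcal T}=\frac1N\sum_{t\in\mathcal T}X_t\otimes X_t,\qquad D_{\mathcal T}=\frac1N\sum_{t\in\mathcal T}X_{t+1}\otimes X_t,\qquad \hat\rho_{\mathcal T}=D_{\mathcal T}(C_{\mathcal T}+\alpha)^{-1}.$$
Let $\hat\theta_{\mathcal T}$ be the eigenvalue of $\hat\rho_{\mathcal T}$ in $\mathbb D$ if there is exactly one, and the centre of $\mathbb D$ otherwise.

The *plain* estimator $\hat\theta_n$ uses $\mathcal T=\{0,\dots,n-1\}$, and we then write $C_n$ and $\hat\rho_n$. For the *interlaced* estimator, take $\ell=\lceil\log^2n\rceil$ and $N=\lfloor n/\ell\rfloor$, and set
$$\bar\theta_n=\frac1\ell\sum_{i=0}^{\ell-1}\hat\theta_{\mathcal T_i},\qquad \mathcal T_i=\{i,\,i+\ell,\dots,i+(N-1)\ell\}.$$

**Remark 1.** Least squares in a vector autoregression has a bias involving the trace of the transition matrix [13]. For small $s$, the corresponding regularized trace can grow quickly with $n$. Spacing the pairs $(X_t,X_{t+1})$ removes this term, and averaging restores the full sample size.

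### 3.2 Assumptions

Fix $a\in(0,1)$, $L\ge1$, $s\in(0,1/2]$ and $\eta>0$.

**Regularity of the autocorrelation operator.**
$$\mathbf A_1(s):\qquad\|\rho\|\le a,\qquad\|C_\varepsilon^{-s}\rho\|\le L .$$
The second condition means that $\rho=C_\varepsilon^sB$ with $\|B\|\le L$, so $\rho$ is compact. For Brownian innovations, it asks that $\rho$ gain $2s$ derivatives. Condition $\mathbf A_1(1/2)$ is the assumption $\mathbf A_1$ of [11] with the right-regularity requirement removed.

**Moments.**
$$\mathbf A_2:\qquad\varepsilon_0\text{ is }L\text{-sub-Gaussian}.$$

**Smoothness of the data.**
$$\mathbf A_3:\qquad\lambda_k\le Lk^{-1-\eta}\quad\text{for all }k.$$

**Isolation of the eigenvalue.**

$\mathbf A_4$: the operator $\rho$ has exactly one eigenvalue $\theta$ in $\mathbb D$, this eigenvalue is algebraically simple, and $\|(z-\rho)^{-1}\|\le L$ on $\partial\mathbb D$.

We choose $u,v$ with $\rho u=\theta u$, $\rho^*v=\theta v$, $\|u\|=1$ and $\langle u,v\rangle=1$. The Riesz projection is $u\otimes v$, so $\|v\|$ is at most $L$ times the radius of $\mathbb D$.

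## 4 Main results

For $r\in\mathbb D\cap(0,a)$, let $\mathfrak M(s,r)$ be the set of models satisfying $\mathbf A_1(s)$, $\mathbf A_2$, $\mathbf A_3$, $\mathbf A_4$ and $|\theta|\ge r$. Define
$$\kappa(r,s)=\frac{\log r}{\log(1-2s)}\quad\text{for }s<\tfrac12,\qquad\kappa(r,\tfrac12)=0 .$$

### 4.1 Lower bound

The bound holds even if the innovation law is known.

**Theorem 2.** *Fix a Gaussian innovation law whose covariance eigenvalues $\mu_1\ge\mu_2\ge\cdots$ satisfy $\sup_kk^{1+\eta}\mu_k<\infty$ and $\inf_k\mu_{k+1}/\mu_k>0$. There are $L_0$, $n_0$ and $\underline c>0$ such that, for $L\ge L_0$ and $n\ge n_0$,*
$$\inf_{\tilde\theta}\ \sup\ \mathbb E|\tilde\theta-\theta|^2\ \ge\ \underline c\,\frac{(\log n)^{2\kappa(r,s)}}n .$$
*The infimum is over all estimators. The supremum is over the models of $\mathfrak M(s,r)$ with this innovation law.*

Polynomial and exponential spectra are both covered. The least favourable process stores about $\log\log n$ past values of a scalar autoregression in coordinates of rapidly decreasing variance. An undetectable feedback from the oldest value then moves the eigenvalue by much more than $n^{-1/2}$. This uses the familiar sensitivity of shift matrices to a corner perturbation [14].

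**Remark 3.** The construction gives two further facts, verified at the end of Section 6.2.

(a) No estimator of $\rho$ is uniformly consistent in operator norm on $\mathfrak M(s,r)$.

(b) For $1/4\le s<1/2$, Theorem 2 remains true under the additional constraint $\|\rho C^{-1/2}\|_2\le L$. This constraint places $\rho$ in the smoothest class $\mathbf S(\tau)$ of [11], where $\tau$ is constant. That much right-regularity therefore does not improve the rate.

### 4.2 Upper bound

**Theorem 4.** *There are $\bar c$ and $n_0$, depending only on $(a,L,s,\eta,\mathbb D)$, such that under $\mathbf A_1(s)$, $\mathbf A_2$, $\mathbf A_3$ and $\mathbf A_4$,*
$$\mathbb E|\bar\theta_n-\theta|^2\le\bar c\,\frac{(\log n)^{2\kappa(|\theta|,s)}}n,\qquad n\ge n_0 .$$

Since $\kappa$ is non-increasing in its first argument, the two bounds match.

**Corollary 5.** *For $L$ large enough,*
$$\inf_{\tilde\theta}\sup_{\mathfrak M(s,r)}\mathbb E|\tilde\theta-\theta|^2\asymp\frac{(\log n)^{2\kappa(r,s)}}n .$$
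*The estimator $\bar\theta_n$ attains this rate without using $a$, $L$, $s$, $\eta$ or $r$. Some values are given below.*

| | $r=1/2$ | $r=1/4$ | $r=1/8$ |
|---|---|---|---|
| $s=1/4$ | $\log^2n/n$ | $\log^4n/n$ | $\log^6n/n$ |
| $s=3/8$ | $\log n/n$ | $\log^2n/n$ | $\log^3n/n$ |
| $s=1/2$ | $1/n$ | $1/n$ | $1/n$ |

The exponent comes from equation (2), which makes $\rho$ a contraction of $\operatorname{Im}C^{1/2}$. By interpolation with $\mathbf A_1(s)$, each application of $\rho$ multiplies the missing regularity by $1-2s$. After about $\log\log n/|\log(1-2s)|$ applications, what is missing is invisible at scale $1/n$. Each application costs a factor $1/|\theta|$ in the identity $u=\theta^{-k}\rho^ku$, and these factors multiply to $(\log n)^\kappa$.

### 4.3 The ridge estimator at the threshold $s=1/2$

At the threshold, neither interlacing nor $\mathbf A_3$ is needed.

**Theorem 6.** *Fix a model satisfying $\mathbf A_1(1/2)$, $\mathbf A_2$ and $\mathbf A_4$, with $\theta$, $u$, $v$ and the centre of $\mathbb D$ real. Then $u\in\operatorname{Im}C^{1/2}$. Put*
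$$V=\|C_\varepsilon^{1/2}v\|^2\|C^{-1/2}u\|^2=(1-\theta^2)\|C^{1/2}v\|^2\|C^{-1/2}u\|^2 .$$

*(i) We have $\sqrt n(\hat\theta_n-\theta)\Rightarrow\mathcal N(0,V)$ and $n\,\mathbb E(\hat\theta_n-\theta)^2\to V$.*

*(ii) If $\hat\Pi$ is the Riesz projection of $\hat\rho_n$, then, in probability,*
$$(1-\hat\theta_n^2)\,\big\|(C_n+\alpha)^{-1/2}\,\hat\Pi\,(C_n+\alpha)^{1/2}\big\|^2\to V .$$

*(iii) Suppose that the innovations are Gaussian. For $g\in\mathbf H$, let $\theta_\tau$ be the eigenvalue in $\mathbb D$ of $\rho_\tau=\rho+\tau(C_\varepsilon v)\otimes g$. Every sequence of estimators satisfies*
$$\sup_g\ \lim_{M\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\tau|\le M/\sqrt n}n\,\mathbb E_{\rho_\tau}|\tilde\theta_n-\theta_\tau|^2\ge V .$$

Parts (i) and (ii) give confidence intervals that require no tuning. The operators in (iii) are left-regular of order $1/2$, so $V$ is the efficiency bound of the model. When $\rho$ is self-adjoint and commutes with $C$, it reduces to the scalar AR(1) value $1-\theta^2$.

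A penalty of order $1/n$ is known to suit linear functionals in kernel regression with independent data [7]. Here the functional is nonlinear, and each innovation also enters the later regressors.

## 5 Conclusion and perspectives

Left-regularity sets the minimax rate for the eigenvalues of a FAR process. Any positive amount of it gives an almost parametric rate, and the condition of Mas and Roche is exactly what removes the logarithm.

We have not determined whether the plain estimator is rate-optimal for every $s<1/2$, nor whether $\mathbf A_3$ can be dropped in that range. Multiple eigenvalues and heavy-tailed innovations are also left open. No numerical study is attempted, and the spacing $\ell=\lceil\log^2n\rceil$ was chosen for the convenience of the proof.

## 6 Proofs

Section 6.1 contains the deterministic estimate behind the exponent $\kappa$. Section 6.2 proves the lower bound. Section 6.3 splits the estimation error into a main term and a residual term, and Section 6.4 deduces Theorem 6.

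### 6.1 Technical results about operators

We use three classical facts.

**F1** (Löwner–Heinz). If $0\le S\le S'$ and $0\le p\le1$, then $S^p\le S'^p$.

**F2** (three-lines theorem). If $S$ is bounded, positive and boundedly invertible, and $T$ is bounded, then $(p,p')\mapsto\log\|S^{-p}TS^{p'}\|$ is convex on $\mathbb R^2$.

**F3** (see [8]). Let $T,T'$ be compact, with $\|(z-T)^{-1}\|\le M$ on $\partial\mathbb D$ and $\|T'-T\|\le1/(2M)$. Then $\|(z-T')^{-1}\|\le2M$ on $\partial\mathbb D$, and the two Riesz projections have the same rank.

Set $q=1-2s$ and
$$\Sigma=C+\alpha,\qquad W=\Sigma^{-1/2},\qquad A=W\rho W^{-1},\qquad P=\alpha W^2,\qquad b=Wu .$$
Let $K$ be the least integer $k\ge1$ such that $q^k\log n\le1$.

Outside Section 6.2, constants $c$ depend only on $(a,L,s,\eta,\mathbb D)$, on an upper bound for $\operatorname{tr}C$, and on the fixed order of any moment considered. **We write $F\lesssim F'$ if $F\le c^KF'$.** The factor $c^K$ is constant when $s=1/2$, and is at most a power of $\log n$ otherwise.

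**Lemma 7.** *Under $\mathbf A_1(s)$ and $\mathbf A_4$, for $n\ge3$,*
$$\|b\|\le c\,|\theta|^{-K}\le c'(\log n)^{\kappa(|\theta|,s)}. \tag{3}$$
*Moreover, $\|A^k\|\lesssim a^k$ for all $k\geq 0$, $\|(z-A)^{-1}\|\lesssim1$ on $\partial\mathbb D$, and $\|AP\|\le Ln^{-s}$.*

*Proof.* By (2) and $\|\rho\|\le1$, we have $\rho\Sigma\rho^*\le\Sigma$, that is, $\|A\|\le1$. Since $C_\varepsilon\le\Sigma$, F1 gives $\|\Sigma^{-s}\rho\|\le L$.

Put $p_k=(1-q^k)/2$, with $p_0=0$. Then
$$(p_{k+1},p_k)=q^k(s,0)+(1-q^k)(\tfrac12,\tfrac12),$$
so F2 yields $\|\Sigma^{-p_{k+1}}\rho\,\Sigma^{p_k}\|\le L^{q^k}$. Multiplying over $k<K$ gives $\|\Sigma^{-p_K}\rho^K\|\le L^{1/(2s)}$. Hence
$$\|W\rho^K\|\le n^{q^K/2}L^{1/(2s)}\le\sqrt e\,L^{1/(2s)}. \tag{4}$$

The first inequality in (3) follows from $b=\theta^{-K}W\rho^Ku$. The second is trivial if $s=1/2$. Otherwise it follows from $|\theta|=q^\kappa$ and $q^{-(K-1)}\le\log n$.

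For the powers of $A$, use $\|A^k\|\le1$ when $k<K$, and (4) with $A^k=W\rho^K\rho^{k-K}W^{-1}$ when $k\ge K$. For the resolvent, use
$$(z-A)^{-1}=\sum_{k<K}z^{-k-1}A^k+z^{-K}W\rho^K(z-\rho)^{-1}W^{-1}.$$
Finally, $\|AP\|=\alpha\|W\rho W\|\le\alpha\cdot L\alpha^{s-1/2}\cdot\alpha^{-1/2}=Ln^{-s}$. ∎

### 6.2 Lower bound

**Proof of Theorem 2.** In this section, constants do not depend on $n$, and $n$ is large.

*Step 1: two operators.* Choose $\beta>0$ with $r+2\beta\le a$ and $4\beta\le\operatorname{dist}(\{0,r\},\partial\mathbb D)$. Let $\gamma=\inf_k\mu_{k+1}/\mu_k$. Every interval $[\gamma y,y]$ with $0<y\le\mu_1$ contains an eigenvalue of $C_\varepsilon$.

Suppose $s<1/2$. We can therefore choose recursively unit eigenvectors $\phi_k$ of $C_\varepsilon$, with eigenvalues $\mu_14^{-k}w_k^2$, such that $w_0=1$ and
$$\sqrt\gamma\,(\beta2^{-k-1}w_k)^{1/q}\le w_{k+1}\le(\beta2^{-k-1}w_k)^{1/q}. \tag{5}$$
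These eigenvalues are distinct, so the $\phi_k$ are orthonormal. By (5), the increments of $q^k\log(1/w_k)$ are at most $c(k+1)q^k$. Thus $\log(1/w_k)\le c_0q^{-k}$ for some $c_0$.

Let $J$ be the largest integer with $c_0q^{-J}\le\frac1{10}\log n$. If $s=1/2$, take $J=0$ and keep only $\phi_0$. In both cases,
$$w_J\ge n^{-1/10},\qquad J=O(\log\log n),\qquad r^{-J}\asymp(\log n)^{\kappa(r,s)}. \tag{6}$$
Define
$$\rho_0=r\,\phi_0\otimes\phi_0+\sum_{k<J}\frac{w_{k+1}}{w_k}\,\phi_{k+1}\otimes\phi_k,\qquad\rho_1=\rho_0+\frac{\phi_0\otimes\phi_J}{\sqrt n\,w_J}.$$
Then $\|\rho_1-\rho_0\|\le n^{-2/5}\le\beta$. Let $C_0,C_1$ be the two stationary covariances.

*Step 2: the assumptions hold.* By (5),
$$w_{k+1}/w_k\le w_{k+1}^q/w_k\le\beta2^{-k-1}.$$
Both operators are therefore within $2\beta$ of $r\phi_0\otimes\phi_0$. This gives $\|\rho_i\|\le a$ and, by F3, condition $\mathbf A_4$.

The shift weights of $C_\varepsilon^{-s}\rho_i$ are $\mu_1^{-s}2^{2s(k+1)}w_{k+1}^q/w_k\le\mu_1^{-s}\beta$. Hence $\|C_\varepsilon^{-s}\rho_i\|\le\mu_1^{-s}a$, which gives $\mathbf A_1(s)$.

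Each $\rho_i$ is a rank-one operator plus a shift with weights at most $2^{-k-1}$. The eigenvalues of $\rho_iC_i\rho_i^*$ thus decay geometrically, uniformly in $n$. Weyl's inequality applied to (2) gives $\mathbf A_3$. Condition $\mathbf A_2$ holds because the innovations are Gaussian.

*Step 3: separation.* The eigenvalue of $\rho_0$ in $\mathbb D$ is $\theta_0=r$. The vector $\sum_{k\le J}z^{-k}w_k\phi_k$ is an eigenvector of $\rho_1$ with eigenvalue $z$ whenever
$$z=r+n^{-1/2}z^{-J}.$$
This equation has a root $\theta_1\in(r,\,r+n^{-1/2}r^{-J}]\subset\mathbb D$. Both models therefore belong to $\mathfrak M(s,r)$. By (6), $(\theta_1/r)^J\to1$, so
$$\theta_1-\theta_0\sim n^{-1/2}r^{-J}\asymp n^{-1/2}(\log n)^{\kappa(r,s)}. \tag{7}$$

*Step 4: Kullback–Leibler divergence.* Let $E=\operatorname{span}(\phi_0,\dots,\phi_J)$. The component of the process in $E^\perp$ is independent of the rest and has the same law in both models.

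Put $Y_{t,k}=\langle X_t,\phi_k\rangle/(\sqrt{\mu_1}\,w_k)$. Under $\rho_0$, with independent standard normal variables $\xi_{t,k}$,
$$Y_{t+1,0}=rY_{t,0}+\xi_{t+1,0},\qquad Y_{t+1,k+1}=Y_{t,k}+2^{-k-1}\xi_{t+1,k+1}.$$
Under $\rho_1$, the only change is an additional term $n^{-1/2}Y_{t,J}$ in the first equation. The $n$ transitions thus contribute
$$\tfrac12\mathbb E_0Y_{0,J}^2\le\tfrac12\big((1-r^2)^{-1}+\tfrac13\big)$$
to $\mathbf{KL}(\mathbf P_0\|\mathbf P_1)$.

It remains to compare the laws of $X_0$. The series $C_i=\sum_k\rho_i^kC_\varepsilon\rho_i^{*k}$ gives $\|C_1-C_0\|\le cn^{-2/5}$. On $E$ we have $C_0\ge C_\varepsilon\ge\mu_14^{-J}n^{-1/5}$. The $J+1$ eigenvalues of $C_0^{-1/2}C_1C_0^{-1/2}$ on $E$ are therefore $1+O(4^Jn^{-1/5})$. The initial laws contribute $O((J+1)16^Jn^{-2/5})=o(1)$.

The total divergence is thus bounded by a constant $c_1$. By [15, Theorem 2.2], every test between the two models has maximal error probability at least $e^{-c_1}/4$. The minimax risk is at least $e^{-c_1}(\theta_1-\theta_0)^2/16$, and (7) concludes the proof. ∎

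**Proof of Remark 3.** For (a), compare $r\phi_0\otimes\phi_0$ with $r\phi_0\otimes\phi_0+\beta\phi_0\otimes\phi$, where $\phi\perp\phi_0$ is a unit eigenvector of $C_\varepsilon$ with eigenvalue $\mu$. Both models are in the class, and the operators are at distance $\beta$. The divergence is $O(n\mu)$, which can be made arbitrarily small.

For (b), when $q\le1/2$, (5) gives $w_{k+1}\le4^{-k-1}w_k^2$. Hence
$$\|\rho_iC_i^{-1/2}\|_2\le\|\rho_iC_\varepsilon^{-1/2}\|_2\le\mu_1^{-1/2}\Big(r+\sum_{k<J}\frac{2^kw_{k+1}}{w_k^2}+\frac{2^J}{\sqrt n\,w_J^2}\Big)\le c.\qquad∎$$

### 6.3 Upper bound

We treat two settings together, always under $\mathbf A_1(s)$, $\mathbf A_2$ and $\mathbf A_4$.

* **(I)** $\mathcal T=\{0,\dots,n-1\}$, $N=n$, $s=1/2$, and the model is fixed.
* **(II)** $\mathcal T$ is one of the sets $\mathcal T_i$, $N=\lfloor n/\ell\rfloor$, and $\mathbf A_3$ holds. All bounds are then uniform in the model and in $i$.

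Put
$$m=\sum_k\frac{\lambda_k}{\lambda_k+\alpha}+\log^2n,\qquad\delta=\sqrt{m/N}+n^{-s}.$$
In (I), $m/n\le\sum_k\min(\alpha,\lambda_k)+n^{-1}\log^2n\to0$ by dominated convergence. In (II), $m\le cn^{1/(1+\eta)}$. In both settings, for every constant $c$,
$$c^K\sqrt{n/N}\;\delta\to0. \tag{8}$$
From now on $n$ is large.

Let $x_t=WX_t$ and $e_t=W\varepsilon_t$, so that $x_t=\sum_{k\geq 0}A^ke_{t-k}$. Both vectors are $L$-sub-Gaussian, with covariance at most $I$ and of trace at most $m$. For $\nu=0,1$, set
$$\hat\Gamma_\nu=\frac1N\sum_{t\in\mathcal T}x_{t+\nu}\otimes x_t .$$
The expectations are $\Gamma_0=I-P$ and $\Gamma_1=A-AP$.

Call a quantity *negligible* if it is $O(n^{-D})$ for every $D$. The next lemma is proved in the Appendix.

**Lemma 8.** *For each fixed $p$, we have $[x_t]_p+[e_t]_p\le c\sqrt m$, $[X_t]_p+[\varepsilon_t]_p\le c$ and $[\hat\Gamma_0]_p\le c$. For a suitable constant $c_*$, the event*
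$$\Omega=\Big\{\max_{\nu=0,1}\|\hat\Gamma_\nu-\Gamma_\nu\|\le c_*^K\delta,\quad\max_{0\le t\le n}\|x_t\|\le c_*\sqrt m\Big\}$$
*and the event $\{\|e_0\|\le c_*\sqrt m\}$ fail with negligible probability.*

Every variable that we restrict to such an exceptional event has moments of each order bounded by a power of $n$. By Hölder's inequality, the restriction is negligible in every $L^p$. We use this without further comment.

#### 6.3.1 Main term

Define
$$U_{\mathcal T}=\frac1N\sum_{t\in\mathcal T}\varepsilon_{t+1}\otimes X_t,\qquad Z_{\mathcal T}=(U_{\mathcal T}-\alpha\rho)Wb .$$
The terms $\varepsilon_{t+1}\langle x_t,b\rangle$ are orthogonal, and $\|\alpha W\|\le n^{-1/2}$. Thus, for any nonempty index set $\mathcal T\subset\{0,\dots,n-1\}$,
$$[Z_{\mathcal T}]_2\le c\,\|b\|\,|\mathcal T|^{-1/2}. \tag{9}$$

**Proposition 9.** *In both settings,*
$$\big[\hat\theta_{\mathcal T}-\theta-\langle v,Z_{\mathcal T}\rangle\big]_2\lesssim\delta/\sqrt N .$$
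*By (8), the left side is $o(n^{-1/2})$.*

*Proof.* We drop the subscript $\mathcal T$ from $\hat\rho$, $\hat\theta$, $U$ and $Z$. For $z\in\partial\mathbb D$, put
$$Q=z(\hat\Gamma_0+P)-\hat\Gamma_1,\qquad\hat A=W\hat\rho W^{-1}=\hat\Gamma_1(\hat\Gamma_0+P)^{-1}.$$
On $\Omega$, Lemma 7 gives
$$\|Q-(z-A)\|\lesssim\delta,\qquad\|\hat A-A\|\lesssim\delta. \tag{10}$$
By (8) and F3, on $\Omega$ the operators $Q^{-1}$ and $(z-\hat A)^{-1}$ exist and have norm $\lesssim1$. Moreover, $\hat\rho$ has exactly one eigenvalue in $\mathbb D$, and it is simple.

Set $G=Q^{-1}$ on $\Omega$ and $G=0$ elsewhere. Define
$$h=Gb-\frac b{z-\theta},\qquad R(z)=(U-\alpha\rho)Wh .$$
Since $Ab=\theta b$ and $\|b\|\lesssim 1$, (10) gives $[h]_p\lesssim\delta$. Proposition 10 below shows that
$$\sup_{z\in\partial\mathbb D}[R(z)]_2\lesssim\delta/\sqrt N. \tag{11}$$

We have the two identities
$$\hat\rho-\rho=(U-\alpha\rho)(C_{\mathcal T}+\alpha)^{-1},\qquad(z-\hat\rho)(C_{\mathcal T}+\alpha)=W^{-1}QW^{-1}.$$
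Therefore, on $\Omega$,
$$\Psi(z):=(\hat\rho-\rho)(z-\hat\rho)^{-1}u=(U-\alpha\rho)WGb=\frac Z{z-\theta}+R(z).$$
It follows that $[\Psi1_\Omega]_2\lesssim N^{-1/2}$. Also $\Psi=W^{-1}(\hat A-A)(z-\hat A)^{-1}b$, so $\|\Psi\|\lesssim\delta$ on $\Omega$.

Let $\hat u=\hat\Pi u$, where $\hat\Pi$ is the Riesz projection of $\hat\rho$. The resolvent identity gives
$$\hat u-u=\frac1{2\pi i}\oint(z-\rho)^{-1}\Psi(z)\,dz .$$
Hence $[(\hat u-u)1_\Omega]_2\lesssim N^{-1/2}$, and $\|\hat u-u\|\lesssim\delta$ on $\Omega$. Next,
$$(\hat\theta-\theta)\langle v,\hat u\rangle=\langle v,(\hat\rho-\rho)\hat u\rangle=\frac1{2\pi i}\oint\langle v,\Psi(z)\rangle\,dz .$$
This shows that $|\hat\theta-\theta|\lesssim\delta$ on $\Omega$. It also shows that, on $\Omega$,
$$\hat\theta-\theta-\langle v,Z\rangle=\frac1{2\pi i}\oint\langle v,R(z)\rangle\,dz-(\hat\theta-\theta)\langle v,\hat u-u\rangle .$$
Both terms on the right have $L^2$ norm $\lesssim\delta/\sqrt N$ on $\Omega$. The contribution of $\Omega^c$ is negligible because $\hat\theta\in\mathbb D$. ∎

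**Proof of Theorem 4.** The average of the $Z_{\mathcal T_i}$ is $Z_{\{0,\dots,N\ell-1\}}$, and $N\ell\ge n/2$. Proposition 9, Minkowski's inequality and (9) give
$$[\bar\theta_n-\theta]_2\le c\,\|b\|\,n^{-1/2}+o(n^{-1/2}),$$
uniformly in the model. Now apply (3). ∎

#### 6.3.2 Residual term

**Proposition 10.** *The bound (11) holds.*

We have $\|\alpha\rho Wh\|\le n^{-1/2}\|h\|$. It therefore suffices to prove that
$$\Big[\sum_{t\in\mathcal T}\varepsilon_{t+1}\langle x_t,h\rangle\Big]_2\lesssim\sqrt N\,\delta. \tag{12}$$
This sum is not a martingale, because $h$ depends on the whole sample. We measure the dependence by resampling one innovation at a time, as in the leave-one-out arguments of random matrix theory [1]. The main point is that $\langle x_t,h\rangle$ is almost insensitive to the next innovation.

Fix $z$, and let $(\varepsilon_j')$ be an independent copy of the innovation sequence. Given $j$, a prime denotes a quantity recomputed with $\varepsilon_j'$ in place of $\varepsilon_j$, the other innovations being unchanged. Thus $G'$ is independent of $e_j$, and $G$ is independent of $e_j'$. Put
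$$d=e_j'-e_j,\qquad A_t=A^{t-j}1_{t\ge j},\qquad B_t=zA_t-A_{t+1},\qquad y_t=zx_t-x_{t+1}.$$
Then $x_t'-x_t=A_td$ and $y_t'-y_t=B_td$. By Lemma 7, $\sum_t(\|A_t\|+\|B_t\|)\lesssim1$. Since $Q=zP+N^{-1}\sum_{t\in\mathcal T}y_t\otimes x_t$,
$$N(Q'-Q)=\sum_{t\in\mathcal T}\big(B_td\otimes x_t+y_t'\otimes A_td\big)=\sum_{t\in\mathcal T}\big(B_td\otimes x_t'+y_t\otimes A_td\big). \tag{13}$$
The event $\Omega_j=\Omega\cap\Omega'\cap\{\|e_j\|,\|e_j'\|\le c_*\sqrt m\}$ fails with negligible probability, uniformly in $j$. On this event,
$$G-G'=G'(Q'-Q)G=G(Q'-Q)G'. \tag{14}$$

**Lemma 11.** *Uniformly in $j\in\mathbb Z$, in $t$, and in deterministic operators $T$ with $\|T\|\le1$,*
$$[\langle x_t,Gb\rangle]_8\lesssim1,\qquad[\langle Td,Gb\rangle]_8\lesssim1,\qquad[(G-G')b]_8\lesssim\sqrt m/N .$$

*Proof.* Let $\varphi=\sup_{j,T}[\langle Te_j,Gb\rangle]_8$, which is finite. The moving-average expansion of $x_t$ gives $[\langle x_t,Gb\rangle]_8\lesssim\varphi$. Independence and sub-Gaussianity give
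$$[\langle Te_j',Gb\rangle]_8+[\langle Te_j,G'b\rangle]_8\lesssim1 .$$
In particular, $[\langle Td,Gb\rangle]_8\lesssim1+\varphi$.

By the first forms of (13) and (14), on $\Omega_j$,
$$\|(G-G')b\|\lesssim\frac{\sqrt m}N\sum_{t\in\mathcal T}\big(\|B_t\|\,|\langle x_t,Gb\rangle|+|\langle A_td,Gb\rangle|\big).$$
Hence $[(G-G')b\,1_{\Omega_j}]_8\lesssim(1+\varphi)\sqrt m/N$.

Now write $Gb=G'b+(G-G')b$ in the definition of $\varphi$, and use $\|e_j\|\le c_*\sqrt m$ on $\Omega_j$. This yields
$$\varphi\lesssim1+\frac mN(1+\varphi).$$
By (8), $\varphi\lesssim1$, and the three bounds follow. ∎

By symmetry, the first two bounds also hold with $x_t'$ and $G'$ in place of $x_t$ and $G$.

**Lemma 12.** *If $t_0\in\mathcal T$ and $j=t_0+1$, then $[\langle x_{t_0},(G-G')b\rangle]_4\lesssim\sqrt m/N$.*

*Proof.* Write $x=x_{t_0}$ and define the finite quantity
$$\psi=\sup\big\{[\langle x,GTe_j\rangle]_8:\ j\in\mathcal T+1,\ j>t_0,\ \|T\|\le1\big\}.$$
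Fix any index $j$ allowed in this supremum. Resampling $\varepsilon_j$ does not change $x$. So $(x,G')$ is independent of $e_j$, and $(x,G)$ is independent of $e_j'$. It follows that
$$[\langle x,G'Te_j\rangle]_8+[\langle x,GTe_j'\rangle]_8\lesssim\sqrt m. \tag{15}$$
By the second forms of (13) and (14), on $\Omega_j$ and for every vector $g$,
$$\langle x,(G-G')g\rangle=\frac1N\sum_{t\in\mathcal T}\Big(\langle x,GB_td\rangle\langle x_t',G'g\rangle+\langle x,Gy_t\rangle\langle A_td,G'g\rangle\Big). \tag{16}$$
We claim that
$$S:=\sum_{t\in\mathcal T}\Big([\langle x,GB_td\rangle]_8+\|A_t\|\,[\langle x,Gy_t\rangle]_8\Big)\lesssim\psi+\sqrt m. \tag{17}$$
For the first summands, this follows from (15) and the definition of $\psi$. The second summands vanish unless $t\ge j$, and here the two settings differ.

* In (I), $y_t=ze_t-e_{t+1}+W\rho(zX_{t-1}-X_t)$ and $\|W\rho\|\le L$. Both $t$ and $t+1$ are allowed in the supremum defining $\psi$. Hence $[\langle x,Gy_t\rangle]_8\lesssim\psi+\sqrt m$.
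* In (II), the conditions $t\in\mathcal T$, $j\in\mathcal T+1$ and $t\ge j$ force $t-j\ge\ell-1$. The second summands therefore total $\lesssim ma^{\ell-1}$, which is negligible.

This proves (17).

First take $g=Te_j$ in (16). On $\Omega_j$ we have $|\langle x_t',G'g\rangle|\lesssim m$ and $|\langle A_td,G'g\rangle|\lesssim m\|A_t\|$. Together with (15) and (17), this gives
$$\psi\lesssim\sqrt m+\frac mN(\psi+\sqrt m).$$
By (8), $\psi\lesssim\sqrt m$, and so $S\lesssim\sqrt m$.

Now take $g=b$ and $j=t_0+1$ in (16). Hölder's inequality and Lemma 11 show that the right side has $L^4$ norm $\lesssim S/N\lesssim\sqrt m/N$. ∎

**Proof of Proposition 10.** We apply Lemma 13 of the Appendix to $f_{t+1}=\langle x_t,h\rangle$, $t\in\mathcal T$. Three sums must be bounded.

First, $h-h'=(G-G')b$, and resampling $\varepsilon_{t+1}$ leaves $x_t$ unchanged. Lemma 12 thus gives
$$\sum_j[f_j-f_j^{(j)}]_4\lesssim\sqrt m .$$

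Second,
$$\sum_j[f_j]_2^2\le N\,\mathbb E\big(\|\hat\Gamma_0\|\,\|h\|^2\big)\lesssim N\delta^2 .$$

Third, for $j\in\mathcal T+1$,
$$f_{t+1}-f_{t+1}^{(j)}=\langle x_t',h-h'\rangle-\langle A_td,h\rangle .$$
By Lemma 11, the second moments of the first terms, summed over $t$ and $j$, are at most
$$N\sum_j\mathbb E\big(\|\hat\Gamma_0'\|\,\|h-h'\|^2\big)\lesssim m .$$
For the second terms, write $d_j=e_j'-e_j$ and group the pairs $(t,j)$ by $k=t-j$. Their second moments sum to at most
$$\sum_{k\ge0}\sum_j\mathbb E|\langle d_j,A^{*k}h\rangle|^2\le\sum_{k\ge0}\|A^k\|^2\,\mathbb E\Big(\Big\|\sum_jd_j\otimes d_j\Big\|\,\|h\|^2\Big)\lesssim N\delta^2,$$
where we used inequality (18) below for the vectors $d_j/\sqrt2$.

Since $m\le N\delta^2$, Lemma 13 yields (12). ∎

### 6.4 Proof of Theorem 6

We have $u=\theta^{-1}\rho u\in\operatorname{Im}C_\varepsilon^{1/2}$, and this range lies in $\operatorname{Im}C^{1/2}$ because $C_\varepsilon\le C$. Write $u=C^{1/2}\tilde u$. The two expressions for $V$ agree by (2).

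*(i)* Dominated convergence in the eigenbasis of $C$ gives
$$\sqrt n\,\alpha\Sigma^{-1}u=\sqrt\alpha\,C^{1/2}\Sigma^{-1}\tilde u\to0,\qquad C^{1/2}\Sigma^{-1}u\to\tilde u .$$
The first limit removes the deterministic part of $\sqrt nZ$. The second shows that $\langle X_t,\Sigma^{-1}u\rangle$ converges in $L^2$ to a function $\zeta_t$ of $X_t$, with $\mathbb E\zeta_t^2=\|\tilde u\|^2$. By Proposition 9 and orthogonality,
$$\sqrt n(\hat\theta_n-\theta)-\frac1{\sqrt n}\sum_{t=0}^{n-1}\langle v,\varepsilon_{t+1}\rangle\zeta_t\to0\quad\text{in }L^2 .$$
The summands are stationary ergodic martingale differences with variance $V$. The central limit theorem for such sequences [2] completes the proof of (i).

*(ii)* On $\Omega$, the operator $W\hat\Pi W^{-1}$ is the Riesz projection of $\hat A$. By (10), it is within $O(\delta)$ of $Wu\otimes W^{-1}v$, whose norm tends to $\|\tilde u\|\,\|C^{1/2}v\|$.

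Let $F=W(C_n+\alpha)^{1/2}$. Then $FF^*=\hat\Gamma_0+P=I+O(\delta)$ on $\Omega$, so $\|F\|$ and $\|F^{-1}\|$ tend to $1$. The operator in (ii) equals $F^{-1}(W\hat\Pi W^{-1})F$, which proves the claim.

*(iii)* Let $g\neq0$ and $\sigma^2=\langle C_\varepsilon v,v\rangle$. By the Cameron–Martin formula, the log-likelihood ratio of $\rho_\tau$ to $\rho$, conditionally on $X_0$, is
$$\tau\sum_{t=0}^{n-1}\langle v,\varepsilon_{t+1}\rangle\langle g,X_t\rangle-\frac{\tau^2\sigma^2}2\sum_{t=0}^{n-1}\langle g,X_t\rangle^2 .$$
To compare the initial laws, build the stationary process $X^\tau$ of $\rho_\tau$ from the same innovations as $X$. Conditioning on the innovations before time $0$ bounds the total variation distance between the laws of $X_0^\tau$ and $X_0$ by
$$\mathbb E\|C_\varepsilon^{-1/2}(\rho_\tau X_{-1}^\tau-\rho X_{-1})\|.$$
By $\mathbf A_1(1/2)$, this tends to $0$ with $\tau$. The submodel is therefore locally asymptotically normal, with information $\mathcal I=\sigma^2\langle Cg,g\rangle$.

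The derivative of $\theta_\tau$ at $0$ is $\dot\theta=\sigma^2\langle g,u\rangle$. The Hájek–Le Cam theorem [16, Theorem 3.11.5] bounds the local asymptotic minimax quadratic risk from below by
$$\dot\theta^2/\mathcal I=\sigma^2\langle C^{1/2}g,\tilde u\rangle^2/\|C^{1/2}g\|^2 .$$
Since $C^{1/2}$ has dense range, the supremum over $g$ is $V$. ∎

## 7 Appendix

### 7.1 Concentration inequalities

We use Theorem 9 of Koltchinskii and Lounici [9], with its tail bound integrated. Let $Y_1,\dots,Y_M$ be i.i.d. $L$-sub-Gaussian vectors in a Hilbert space, with covariance $\Gamma\le I$. For all $p\ge1$,
$$\Big[\sum_{i=1}^M(Y_i\otimes Y_i-\Gamma)\Big]_p\le c_L\Big(\sqrt{M(\operatorname{tr}\Gamma+p)}+\operatorname{tr}\Gamma+p\Big), \tag{18}$$
where $c_L$ depends only on $L$.

**Proof of Lemma 8.** The case $M=1$ of (18) gives the moment bounds for $x_t$ and $e_t$, and after rescaling those for $X_t$ and $\varepsilon_t$. From now on take $p=\log^2n\le m$. Markov's inequality shows that $\|x_t\|$ and $\|e_t\|$ each exceed $c_*\sqrt m$ with probability at most $e^{-\log^2n}$.

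For integers $i,i'$, put
$$M_{i,i'}=\frac1N\sum_{t\in\mathcal T}\big(e_{t+i}\otimes e_{t+i'}-\mathbb E\,e_{t+i}\otimes e_{t+i'}\big).$$
Since $m\le N$, inequality (18) gives $[M_{i,i}]_p\le c\sqrt{m/N}$.

If $i\ne i'$, split $\mathcal T$ according to the parity of $\lfloor t/|i-i'|\rfloor$. Within each part, the pairs $(e_{t+i},e_{t+i'})$ are i.i.d. and $L$-sub-Gaussian in $\mathbf H^2$. Applying (18) to them and taking the off-diagonal block gives the same bound for $M_{i,i'}$.

Finally,
$$\hat\Gamma_\nu-\Gamma_\nu=\sum_{k,l\ge0}A^kM_{\nu-k,-l}A^{*l}.$$
By Lemma 7, $[\hat\Gamma_\nu-\Gamma_\nu]_p\lesssim\sqrt{m/N}$, with a constant independent of $p$. This bounds the moments of $\hat\Gamma_0$. Markov's inequality and a union bound show that $\mathbb P(\Omega^c)$ is negligible. ∎

### 7.2 Sums with anticipating weights

The last lemma is a discrete version of the standard $L^2$ bound for the Skorokhod integral [12].

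**Lemma 13.** *Let $(f_j)$ be a finite family of complex-valued $L^4$ functions of the innovations. Let $f^{(j)}$ denote $f$ with $\varepsilon_j$ resampled. Then*
$$\Big[\sum_j\varepsilon_jf_j\Big]_2\le[\varepsilon_0]_4\bigg\{\sum_j[f_j-f_j^{(j)}]_4+\Big(\sum_j[f_j]_2^2+\sum_{i\ne j}[f_i-f_i^{(j)}]_2^2\Big)^{1/2}\bigg\}.$$

*Proof.* Let $\mathbb E_j$ integrate out $\varepsilon_j$, and put $\Delta_j=I-\mathbb E_j$ and $g_j=\mathbb E_jf_j$. Jensen's inequality gives $[\Delta_jf]_p\le[f-f^{(j)}]_p$. By the inequalities of Minkowski and Hölder, $\sum_j\varepsilon_j\Delta_jf_j$ is bounded by the first term of the statement.

It remains to expand $\mathbb E\|\sum_j\varepsilon_jg_j\|^2$. Since $g_j$ is independent of $\varepsilon_j$, the $j$th diagonal term is at most $[\varepsilon_0]_2^2[f_j]_2^2$. For $i\ne j$, centering of $\varepsilon_j$ and then of $\varepsilon_i$ gives
$$\mathbb E\big(\langle\varepsilon_i,\varepsilon_j\rangle\,g_i\,\overline{g_j}\big)=\mathbb E\big(\langle\varepsilon_i,\varepsilon_j\rangle\,\Delta_jg_i\,\overline{\Delta_ig_j}\big).$$
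The variable $\Delta_jg_i=\mathbb E_i\Delta_jf_i$ is independent of $\varepsilon_i$, and the same holds with $i$ and $j$ exchanged. By Cauchy–Schwarz, the modulus of this term is at most $[\varepsilon_0]_2^2[\Delta_jf_i]_2[\Delta_if_j]_2$. Summing over $i\ne j$ and using $2xy\le x^2+y^2$ finishes the proof. ∎
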